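# Smooth and complete boundary constrained Gaussian processes on domains with corners and edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary conditions are often built into a Gaussian process by applying fixed differential operators, known as a solution structure, to unconstrained trial functions. For Neumann, Robin and mixed conditions, the standard structures are singular at corners. We prove that on every convex polytope, in any dimension and for any mixture of Dirichlet, Neumann and constant-coefficient Robin conditions, two operators with polynomial coefficients generate exactly the smooth functions that satisfy the conditions. For mixed Dirichlet and Neumann conditions, we obtain universal constrained kernels with smooth sample paths on all Lipschitz polyhedra and on curvilinear polygons. On piecewise analytic three-dimensional domains with transversal facets, such a kernel exists if and only if every right-angled edge between Neumann facets is a line of curvature. Finally, for elliptic problems on convex polytopes, the constrained process trained by marginal likelihood adapts to the smoothness of the solution and attains the minimax rate in $H^2$, up to logarithms.

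**Keywords:** Physics-informed machine learning, Gaussian processes, boundary conditions, solution structures, universal kernels

## 1. Introduction

Physics-informed machine learning uses a partial differential equation (PDE) and its boundary conditions to compensate for scarce data. Gaussian processes (GPs) suit linear problems well, because the image of a GP under a differential operator is again a GP, with an explicit kernel (Raissi et al., 2017). The same fact allows boundary conditions to be imposed before any data are seen. One writes the unknown function as a differential expression in free trial functions, chosen so that the conditions hold identically, and places GP priors on the trial functions.

Such an expression should produce functions smooth enough for the PDE operator to be applied, and it should not exclude functions that satisfy the conditions. Both requirements are easy to meet on a smooth boundary. Most domains in applications have corners and edges, however, where the conditions on neighbouring facets interact. This paper asks when the two requirements can still be met together, and what statistical guarantees follow.

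### 1.1 Related Work

Solution structures come from the R-function method. Rvachev et al. (2000) study their completeness, in the sense of approximation, through Taylor expansion in an approximate distance to the boundary. Sukumar and Srivastava (2022) used these structures with neural networks. Dalton et al. (2024) used them to define boundary constrained Gaussian processes (BCGPs) for Dirichlet, Robin and mixed conditions, and proved universality in the supremum norm in the Dirichlet case. Their Robin structure needs a distance function whose gradient is the inward normal, and no such function is $C^1$ at a corner.

Recent work addresses this difficulty in the plane. Göschel et al. (2025) demonstrate the resulting instability and propose blended structures, whose weights remain singular at corners. Sukumar and Roy (2026) treat Dirichlet conditions on convex polygons. Dong and Zhang (2026a,b) treat Neumann and Robin conditions on curved quadrilaterals and triangles by transfinite interpolation of boundary traces.

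Constrained GPs can also be built from eigenfunctions of the domain (Gulian et al., 2022), or by computer algebra, with boundary conditions encoded by multiplication operators (Lange-Hegermann and Robertz, 2022). Error bounds are known for constrained networks under Dirichlet conditions (Tepakbong et al., 2026), and near-minimax rates for series priors with noisy collocation data (Gaudlitz and Wang, 2026).

There is a related line of work in algebra. Polynomials satisfying Neumann conditions on hyperplanes through the origin are called quasi-invariants. The Morita equivalences of Hart and Smith (1987), Berest et al. (2003) and Ben-Zvi and Nevins (2004) give algebraic counterparts of our polytope theorem for surfaces, reflection arrangements and Cohen–Macaulay rings, respectively; see also Chamarie and Stafford (1987). Our proof does not use these results.

### 1.2 Contributions

We give one construction that covers polyhedra in every dimension and curved domains in two and three dimensions. On locally convex domains it represents every smooth function satisfying the boundary conditions (Theorem 6). It yields universal kernels even in the presence of re-entrant corners (Theorem 9). In three dimensions there is exactly one geometric obstruction, and it applies to every method with twice continuously differentiable outputs (Theorem 10). We then prove an adaptive, nearly minimax rate for the resulting BCGP with the squared-exponential base kernel (Theorem 11).

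Section 2 fixes the setting, and Section 3 introduces the structures and works through a corner. Section 4 states the main results, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Definitions and Notation

Throughout, $\Omega\subset\mathbb R^D$ is bounded, open and connected. Smooth means $C^\infty$, and a function on a closed set is smooth if it extends smoothly to a neighbourhood. A function *vanishes to order $N$* on a set if its derivatives of order less than $N$ vanish there. Constants $C,c>0$ may change from line to line. We fix a radial function $\eta$, supported in the open unit ball and equal to one on the ball of radius $1/2$, with $|\partial^\alpha\eta|\le C^{|\alpha|+1}(|\alpha|!)^2$.

### 2.2 Domains and Boundary Conditions

A *polyhedron* is a bounded Lipschitz domain whose boundary is divided into finitely many facets with disjoint relative interiors. Each facet is a finite union of closed $(D-1)$-dimensional convex polytopes in one hyperplane. A convex polytope always carries its usual facets.

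**Definition 1 (Domain with corners)** *A domain with corners is a set $\Omega$, with finitely many closed facets $\Gamma_i$ covering $\partial\Omega$, such that each point of $\bar\Omega$ has a smooth chart in which $\Omega$ and the $\Gamma_i$ coincide with a polyhedron and its facets. It is locally convex if these polyhedra can be taken to be convex polytopes.*

A locally convex domain may be curved and may have holes. Each facet carries either no condition or one of

$$\textbf{Dirichlet:}\quad u=0,\qquad\qquad \textbf{Robin:}\quad \boldsymbol n_i\cdot\nabla u+a_iu=0. \tag{1}$$

Here $\boldsymbol n_i$ is the outward unit normal and $a_i$ is smooth. The Neumann condition is the case $a_i=0$. We consider three classes of domains.

- **Class I:** polyhedra in any dimension, with each $a_i$ constant.
- **Class II:** planar domains with corners in which no two Robin facets meet tangentially.
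- **Class III:** three-dimensional domains with corners whose charts and coefficients $a_i$ are real analytic. In the chart at each point, the facets through that point lie in distinct coordinate planes, and any two of them share a segment issuing from the point.

**Definition 2 (Twisted edge)** *In Class III, an arc along which two Robin facets meet is twisted if $\boldsymbol n_1\cdot\boldsymbol n_2\equiv0$ and $\boldsymbol n_2\cdot\boldsymbol n_1'\not\equiv0$ on it, where the prime denotes differentiation along the arc.*

Thus a twisted edge is right-angled and is not a line of curvature. An example is the $z$-axis, where the helicoids $x\cos z+y\sin z=0$ and $y\cos z-x\sin z=0$ meet. An edge of a planar or spherical facet is never twisted.

We write $V^\infty$ for the smooth functions on $\bar\Omega$ that satisfy the conditions, and $V^s$, $s\ge2$, for the functions in $H^s(\Omega)$ that do so. We write $\mathcal C_{bc}$ for the continuous functions on $\bar\Omega$ that vanish on the Dirichlet facets.

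**Remark 3** *Inhomogeneous boundary data affect only the prior mean, which can be any function having those data. We subtract it throughout.*

## 3. Smooth Boundary Constrained Gaussian Processes

### 3.1 From Solution Structures to Kernels

**Definition 4 (Smooth solution structure)** *A smooth solution structure is a finite list of linear differential operators $\mathcal B_1,\dots,\mathcal B_r$, with coefficients smooth on $\bar\Omega$, such that*

$$\tilde u=\mathcal B_1v_1+\dots+\mathcal B_rv_r \tag{2}$$

*belongs to $V^\infty$ for all smooth $v_1,\dots,v_r$. It is complete if every element of $V^\infty$ has this form.*

Give the $v_j$ independent centred GP priors with kernel $k(x,x')=\tau^2\exp(-|x-x'|^2/2\ell^2)$. Then $\tilde u$ is a BCGP with sample paths in $V^\infty$ and kernel

$$\tilde k(x,x')=\sum_j\mathcal B_{j,x}\mathcal B_{j,x'}k(x,x'). \tag{3}$$

Its reproducing kernel Hilbert space $\mathcal H_{\tilde k}$ consists of the functions in Eq. (2) with $v_j\in\mathcal H_k$, and the squared norm is the least value of $\sum_j\|v_j\|_{\mathcal H_k}^2$. Since $\mathcal H_k$ contains all band-limited $L^2$ functions, $\mathcal H_{\tilde k}$ is dense in the range of Eq. (2) in every $C^p(\bar\Omega)$ norm. We call $\tilde k$ *universal* if $\mathcal H_{\tilde k}$ is dense in $\mathcal C_{bc}$ in the supremum norm.

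### 3.2 A Two Dimensional Example

Consider a convex wedge with Neumann conditions on both sides. Use the signed distances $x,y$ to the two sides as coordinates, and put $\mu=\nabla x\cdot\nabla y\in(-1,1)$. The inward normal derivatives are $X_1=\partial_x+\mu\partial_y$ on $x=0$ and $X_2=\partial_y+\mu\partial_x$ on $y=0$. Let

$$\mathcal T=\sum_{i+j\le2}\frac{(-x)^i(-y)^j}{i!\,j!}\partial_x^i\partial_y^j,$$

and define

$$\begin{aligned}
\mathcal B_1v&=\mathcal Tv-\tfrac12xy^2\partial_y^2X_1v-\tfrac12x^2y\,\partial_x^2X_2v, &\qquad \mathcal B_2v&=(1-xX_1)(y^3v),\\
\mathcal B_3v&=(1-yX_2)(x^3v), & \mathcal B_4v&=x^2y^2v.
\end{aligned}\tag{4}$$

On $x=0$ we have $X_1\mathcal Tv=\frac12y^2\partial_y^2X_1v$. It follows from this, and by symmetry, that all four expressions satisfy both conditions.

Moreover, $\mathcal B_1v=v$ at the vertex, $\mathcal B_2v=y^3v$ on $x=0$, and $\mathcal B_3v=x^3v$ on $y=0$. A compactly supported measure annihilating the four ranges therefore vanishes on the interior, then on the open sides, and then at the vertex. So the kernel is universal on every compact part of the wedge.

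### 3.3 Comparison with the R-Function Approach

The Robin structure used by Dalton et al. (2024) is of first order. The next result, proved in Appendix C.1, shows that no choice of smooth coefficients repairs it, and that the third derivatives in Eq. (4) are needed.

**Proposition 5 (Minimal order at a corner)** *Let $\mathcal B$ have smooth coefficients, and suppose that $\mathcal Bv$ satisfies both Neumann conditions near the vertex for every smooth $v$. If $\mathcal B$ has order at most one, or has order two and $\mu\ne0$, then $\mathcal Bv$ vanishes at the vertex for every $v$.*

The general construction follows the pattern of $\mathcal B_1$. A Taylor operator makes the boundary residuals vanish to high order at the vertices. They can then be divided by the equations of the neighbouring facets and removed along the edges, and so on upwards in dimension.

## 4. Theoretical Results

### 4.1 Completeness

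Our first result is proved in Appendix C.2.

**Theorem 6 (Complete solution structures)** *Let $\Omega$ be locally convex and belong to Class I, to Class II, or to Class III with no twisted edge. Then it has a complete smooth solution structure. If $\Omega$ is a convex polytope in Class I, there are two operators with polynomial coefficients such that*

$$V^\infty=\{\mathcal B_1v_1+\mathcal B_2v_2:\ v_1,v_2\in C^\infty(\bar\Omega)\}.$$

For polytopes the proof allows several conditions on one facet, so Cauchy initial conditions on space-time prisms are also covered.

**Remark 7** *Completeness is impossible at a re-entrant Dirichlet corner of a polygon. The coefficients of the $\mathcal B_j$ vanish on a side. Along the prolongation of that side into $\Omega$, every function in the range is therefore $O(g)$, for one fixed $g$ that decays faster than any power at the vertex. A suitable sum of shrinking bumps along the prolongation belongs to $V^\infty$ and is not $O(g)$.*

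### 4.2 Universality of the Boundary Constrained Kernel

Robin coefficients can be incompatible at a vertex. At the apex of a regular square pyramid, Eq. (1) forces every $C^1$ function to vanish unless $a_1-a_2+a_3-a_4=0$. The following condition excludes this.

**Definition 8 (Removable coefficients)** *The Robin coefficients are removable if there is a smooth $\psi$ on $\bar\Omega$ with $\boldsymbol n_i\cdot\nabla\psi=-a_i$ on every Robin facet.*

The substitution $u=e^\psi w$ then turns Robin conditions into Neumann conditions. Removability is trivial when all $a_i$ are zero. It holds in Class I whenever the Robin normals at each point are linearly independent, as on convex polygons, boxes and simplices (Appendix C.3). In the absence of Dirichlet facets it is necessary for universality, since a dense $V^\infty$ contains a positive function $e^\psi$.

The next two theorems are proved in Appendix C.4. Neither assumes convexity.

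**Theorem 9 (Universal kernels)** *Let $\Omega$ belong to Class I, to Class II, or to Class III with no twisted edge, and let the Robin coefficients be removable. Then some smooth solution structure has a universal kernel. In Class I it can be chosen so that $\mathcal H_{\tilde k}$ is also dense in $V^p$, in the $H^p$ norm, for every integer $p\ge2$. Every complete structure has these properties.*

**Theorem 10 (Characterisation in three dimensions)** *Let $\Omega$ belong to Class III, with removable Robin coefficients. The following are equivalent:*

1. *No edge is twisted.*
2. *Some smooth solution structure has a universal kernel.*
3. *The functions in $C^2(\bar\Omega)$ that satisfy the boundary conditions are dense in $\mathcal C_{bc}$.*

The proofs use only that the trial functions are dense in every $C^p(\bar\Omega)$. They therefore apply equally to neural networks with that property.

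### 4.3 Convergence Rates under Marginal Likelihood Training

Let $\Omega$ be a convex polytope with a Dirichlet or Robin condition on every facet and removable coefficients. Let $\mathcal L$ be $-\Delta$ plus a first-order operator with smooth coefficients, and assume that $\mathcal L$ is injective on $V^2$. We observe

$$y_i=\mathcal Lu_0(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$

The $x_i$ are uniform on $\Omega$, the $\epsilon_i$ are $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and all are independent. We use the structure $(e^\psi\mathcal B_1,e^\psi\mathcal B_2)$, where $\mathcal B_1,\mathcal B_2$ are the operators constructed in Theorem 6 for $a_i=0$.

**Theorem 11 (Adaptive minimax rate)** *There is $K_0$, depending only on the structure, with the following property. Fix $K\ge K_0$ and $0<\gamma<1/D$. Maximise the marginal likelihood over powers of two with $1\le\tau\le n^K$ and $n^{-\gamma}\le\ell\le1$, and let $\hat u_n$ be the resulting posterior mean. For every $\beta>0$ with $1/(2\beta+D)<\gamma$,*

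$$\|\hat u_n-u_0\|_{H^2(\Omega)}=O_P\left(\left[\frac{(\log n)^{3D+1}}{n}\right]^{\beta/(2\beta+D)}\right),$$

*uniformly for $u_0$ in bounded subsets of $V^{2+\beta}$. No estimator has error $o_P(n^{-\beta/(2\beta+D)})$ uniformly on the unit ball of $V^{2+\beta}$.*

This is proved in Appendix C.5. The procedure does not use $\beta$, and $u_0$ need not belong to $\mathcal H_{\tilde k}$.

## 5. Conclusions

Neumann, Robin and mixed conditions can be enforced on domains with corners by a finite differential formula, with smooth sample paths and a universal kernel. For Dirichlet and Neumann conditions on the three-dimensional domains considered here, twisted edges are the only obstruction. On convex polytopes, two trial functions represent every smooth constrained function, and the resulting prior is statistically optimal up to logarithms.

Some limitations remain. The general construction produces operators of high order. We know the least order only for a wedge, and we have not studied numerical conditioning. Theorem 11 concerns convex polytopes and a known PDE operator. Solutions outside $H^2$, which are typical at re-entrant corners, need a different analysis.

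## Appendix A. Background Material

We use the following published results.

**Two generators** (Stafford, 1978). Every right ideal in the ring of differential operators on $\mathbb R^D$ with real polynomial coefficients is generated by two elements.

**Hoffman's bound** (Hoffman, 1952). For a solvable finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest violation.

**Polynomial approximation** (Dupont and Scott, 1980). If $\omega$ is bounded and star-shaped with respect to a ball, and $s>0$, then $\inf_{\deg\pi<s}\|u-\pi\|_{H^s(\omega)}\le C|u|_{H^s(\omega)}$.

**Sampling inequality** (Arcangéli et al., 2007). Let $\Omega$ be a bounded Lipschitz domain and $p>D/2$ an integer. If $Z\subset\bar\Omega$ is finite, with fill distance at most a sufficiently small $\delta$, then

$$\|g\|_{L^2}^2\le C\delta^{2p}|g|_{H^p}^2+C\delta^D\sum_{z\in Z}g(z)^2. \tag{5}$$

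**Quadratic forms** (Laurent and Massart, 2000). If $\epsilon$ is a standard Gaussian vector and $0\preceq A\preceq I$, then $\epsilon^\top A\epsilon\le\operatorname{tr}A+2\sqrt{t\operatorname{tr}A^2}+2t$ with probability at least $1-e^{-t}$.

## Appendix B. Solution Structures for Conditions on Hyperplanes

### B.1 Setting

Let $H_i=\{\phi_i=0\}$, $i=1,\dots,m$, be distinct hyperplanes, with $\phi_i$ affine. Let $O$ be either $\mathbb R^D$ or an open ball centred at a point common to all of them. All sets below are intersected with $O$.

Each $H_i$ carries a finite, possibly empty, list of operators $T$ of order zero or one with smooth coefficients. The functions $Tu|_{H_i}$ are the *residuals* of $u\in C^\infty(O)$. We call $u$ *admissible* if all of them vanish.

A *stratum* $F$ is a non-empty intersection of one or more $H_i$. Choose orthonormal affine coordinates $(y,z)$ with $F=\{z=0\}$, and put

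$$\rho(y,z)=\prod_{H_i\not\supset F}\phi_i(y,z),\qquad\lambda(y)=\rho(y,0).$$

We use two facts.

**(F1)** Every other stratum of dimension at most $\dim F$ lies in some $H_i\not\supset F$. Otherwise it would contain $F$.

**(F2)** The zero set of $\lambda$ is a union of strata of dimension $\dim F-1$. A smooth function on $F$ that vanishes to order $me$ on these strata is $\lambda^e$ times a smooth function.

For (F2), divide by one affine factor at a time, using

$$\frac{g(t,y')}{t}=\int_0^1(\partial_tg)(\theta t,y')\,d\theta\qquad\text{when }g(0,y')=0. \tag{6}$$

By continuity, the quotient keeps its order of vanishing on the other hyperplanes of $F$. Each such hyperplane occurs at most $m$ times among the factors of $\lambda$.

For $N\ge2$, define the jet $J_F^Nu=(\partial_z^\alpha u|_F)_{|\alpha|<N}$. Define also the vector $R_F^Nu$ as follows. For each $H_i\supset F$ and each $T$ on $H_i$, it lists the derivatives of $Tu$ of order less than $N-\operatorname{ord}T$ in the $z$-directions parallel to $H_i$, restricted to $F$. Thus $R_F^Nu=0$ exactly when each of these residuals vanishes to order $N-\operatorname{ord}T$ on $F$. We have

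$$R_F^Nu=\mathcal S\,J_F^Nu$$

for a matrix differential operator $\mathcal S$ on $F$.

**Definition 12 (Split conditions)** *The conditions are split if, for every $F$ and $N$, there is a matrix differential operator $\mathcal G$ on $F\cap\{\lambda\ne0\}$ such that $\mathcal S\mathcal G\mathcal S=\mathcal S$ and $\lambda^e\mathcal G$ has smooth coefficients on $F$ for some $e$.*

### B.2 Verification of Splitting

In Class I, take any collection of facets and impose their conditions on the hyperplanes they span. In Classes II and III, work in a small ball in the chart at a point, and do the same for any collection of facets through that point. In Class III, always include all three coordinate planes among the $H_i$, with no condition on the unused ones.

**Lemma 13** *These conditions are split, provided in Class III that no edge is twisted. In Class I, $\mathcal G$ can be a constant matrix.*

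**Proof** In Class I, the normal to any $H_i\supset F$ is a $z$-direction. Hence $\mathcal S$ is a constant matrix, and we take its pseudoinverse. The same applies in every class when $F$ is a point.

A hyperplane in Classes II and III carries at most the Dirichlet condition and one Robin condition. Solving first for $u|_F$ and then for $\partial_zu|_F$ gives a right inverse of $\mathcal S$.

There remain the axes in Class III. Use coordinates $(x,y,t)$ with $F=\{x=y=0\}$, so that $\lambda=t$. Up to non-vanishing factors, Robin operators on the two planes are

$$T_1=\nabla x\cdot\nabla+\tilde a_1,\qquad T_2=\nabla y\cdot\nabla+\tilde a_2,$$

with gradients taken in the original Euclidean metric. Put $g_1=|\nabla x|^2$, $g_2=|\nabla y|^2$ and $\mu=\nabla x\cdot\nabla y$, so that $\mu^2<g_1g_2$.

Give $u_{i,j}=\partial_x^i\partial_y^ju|_F$ the level $i+j$. Then $\mathcal S$ is block triangular. Modulo differential expressions in lower levels, its rows at level $l$ are:

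| | on $x=0$ | on $y=0$ |
|---|---|---|
| Dirichlet, $l\ge0$ | $u_{0,l}$ | $u_{l,0}$ |
| Robin, $l\ge1$ | $g_1u_{1,l-1}+\mu u_{0,l}$ | $g_2u_{l-1,1}+\mu u_{l,0}$ |

Suppose that the rows at each level are independent for $t\ne0$. By analyticity, each diagonal block has a right inverse with at most a pole at $t=0$. Solving level by level gives a right inverse of $\mathcal S$ of the required kind.

We may also modify the rows first. Indeed, suppose that $\mathcal S'=P\mathcal S$ and $\mathcal S=Q\mathcal S'$ for differential operators $P,Q$ with smooth coefficients. If $\mathcal S'\mathcal G'=1$, then $\mathcal G=\mathcal G'P$ satisfies $\mathcal S\mathcal G\mathcal S=\mathcal S$.

The table shows that dependence occurs in only three cases:

- two Dirichlet conditions, with $l=0$;
- one condition of each kind, with $l=1$ and $\mu=0$;
- two Robin conditions, with $l=2$ and $\mu=0$.

In the first case, delete the repeated row. If $\mu\not\equiv0$ on $F$, shrink the ball so that $\mu\neq0$ on $F$ for $t\ne0$, which settles the other two.

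Suppose now that $\mu\equiv0$ on $F$. In the second case, the Robin operator is tangent along $F$ to the Dirichlet plane. Its level-one row is therefore a differential combination of Dirichlet rows, and we delete it.

In the third case, $T_2$ is tangent to $x=0$ and $T_1$ is tangent to $y=0$ along $F$. So $T_2T_1u|_F$ and $T_1T_2u|_F$ are non-vanishing multiples of the two level-two rows, plus differential combinations of level-one rows. Their difference is of first order in $u$:

$$[T_2,T_1]u=\alpha_1T_1u+\alpha_2T_2u+\kappa\,\partial_tu+\kappa_0u\qquad\text{on }F. \tag{7}$$

We may thus replace one level-two row by $\kappa\partial_tu+\kappa_0u$.

Let $\boldsymbol t$ be the unit tangent to the edge. It is orthogonal to $\nabla x$ and $\nabla y$, so $\kappa$ is a non-vanishing multiple of

$$\boldsymbol t\cdot(\nabla^2x\,\nabla y-\nabla^2y\,\nabla x)=\nabla y\cdot(\nabla x)'-\nabla x\cdot(\nabla y)'=\pm2\sqrt{g_1g_2}\;\boldsymbol n_2\cdot\boldsymbol n_1'. \tag{8}$$

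A segment of $F$ is an edge of $\Omega$, which is not twisted. Hence $\kappa\equiv0$ by analyticity, and the new row is $\kappa_0u$. Delete it if $\kappa_0\equiv0$. Otherwise it is the only row of level zero, and after shrinking the ball it is non-zero for $t\ne0$.

The size of the ball depends only on $\mu$ and $\kappa_0$, and not on $N$. ∎

### B.3 Lifting and Correction

**Lemma 14 (Lifting)** *Let $c=(c_\alpha)_{|\alpha|<N}$ be smooth on $F$ and divisible by $\lambda^{2N}$. There is a smooth function $Ec$, with $J_F^NEc=c$, that vanishes to order $N$ on every other stratum of dimension at most $\dim F$. It can be chosen in either of two ways.*

*(i) Given $0<\delta\le1$, it is supported within distance $\delta$ of $\operatorname{supp}c$.*

*(ii) If $c=(\mathcal Av)|_F$ for a differential operator $\mathcal A$, and divisibility holds for all smooth $v$, then $Ec$ is a differential operator applied to $v$.*

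**Proof** Define the polynomial

$$W=\sum_{j<N}\binom{2N}{j}(\lambda-\rho)^j\rho^{2N-j}.$$

It is divisible by $\rho^N$. Since $\lambda-\rho=O(|z|)$, the binomial theorem gives $W=\lambda^{2N}+O(|z|^N)$.

Write $c_\alpha=\lambda^{2N}g_\alpha$, choose smooth functions $G_\alpha=g_\alpha(y)+O(|z|^N)$, and set

$$Ec=W\sum_{|\alpha|<N}\frac{z^\alpha}{\alpha!}G_\alpha.$$

This has the required jet, and (F1) gives the vanishing. For (i), take $G_\alpha=\eta(z/\delta)g_\alpha(y)$.

For (ii), replace the coefficients of $\mathcal A$ by their restrictions to $F$. Applying $\mathcal A$ to monomials of increasing degree shows that each coefficient is divisible by $\lambda^{2N}$. Hence $g_\alpha=(\mathcal A_\alpha v)|_F$ for operators $\mathcal A_\alpha$ with smooth coefficients. By Taylor's formula at $(y,z)$, we may take

$$G_\alpha=\sum_{|\alpha'|<N}\frac{(-z)^{\alpha'}}{\alpha'!}\,\partial_z^{\alpha'}(\mathcal A_\alpha v).\qquad∎$$

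For the rest of this appendix, the conditions are assumed to be split.

**Lemma 15 (Correction)** *Given $-1\le q\le D-1$ and $M\ge2$, there is $N\ge M$ with the following property. If $R_F^Nu=0$ for all strata $F$ of dimension $q$, then there is an admissible $u'$ such that $u'-u$ vanishes to order $M$ on those strata. If $u=\mathcal Av$ for a differential operator $\mathcal A$, and the hypothesis holds for all $v$, then we can take $u'=\mathcal Bv$ for a differential operator $\mathcal B$.*

**Proof** We choose integers $M=N_{D-1}\le\dots\le N_q=N$, each sufficiently large in terms of the preceding one. We then treat the dimensions $j=q+1,\dots,D-1$ in turn.

Suppose that $R_G^{N_{j-1}}u=0$ for all strata $G$ of dimension $j-1$, and let $\dim F=j$. Then $R_F^{N_j}u$ vanishes to order $N_{j-1}-N_j$ on every such $G\subset F$. The operator $\mathcal G$ has finite order and poles of finite order. By (F2), if $N_{j-1}$ is large enough, then

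$$c_F=\mathcal GR_F^{N_j}u$$

is smooth and divisible by $\lambda^{2N_j}$. For $j=0$ no hypothesis is needed, because $\lambda$ is a non-zero constant.

Replace $u$ by $u-\sum_{\dim F=j}Ec_F$. The lifts from other strata have zero jet on $F$, so the new value of $R_F^{N_j}u$ is

$$(\mathcal S-\mathcal S\mathcal G\mathcal S)J_F^{N_j}u=0.$$

Every lift vanishes to order $N_j\ge M$ on the strata of dimension $q$. After the step $j=D-1$, all residuals vanish. The statement about operators follows by using lifts of type (ii) throughout. ∎

Taking $q=-1$, $M=2$ and lifts of type (i) gives a linear map $\Pi_\delta$ from $C^\infty(O)$ to the admissible functions. The difference $\Pi_\delta u-u$ is supported within $D\delta$ of the supports of the residuals of $u$.

### B.4 Representation of Admissible Functions

**Proposition 16** *There are finitely many differential operators $\mathcal B_j$, with smooth coefficients and admissible outputs, such that every admissible $u$ equals $\sum_j\mathcal B_jv_j$ for some smooth $v_j$. The $v_j$ can be supported within any prescribed distance of $\operatorname{supp}u$. In Class I the coefficients are polynomials.*

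**Proof** *The operators.* Set $M_{D-1}=2$, and proceed downwards through $q=D-1,\dots,0$. Let $N$ be given by Lemma 15 for $q$ and $M_q$. For a stratum $F$ of dimension $q$ and a vector of trial functions $v=(v_\alpha)_{|\alpha|<N}$, put

$$c=(1-\mathcal G\mathcal S)(\lambda^ev|_F).$$

For $e$ large enough, $c$ is smooth and divisible by $\lambda^{2N}$, for all such $F$ and $v$. Let $\mathcal A_Fv=Ec$ be its lift of type (ii).

We have $R_F^N\mathcal A_Fv=\mathcal Sc=0$, and $\mathcal A_Fv$ vanishes to order $N$ on the other strata of dimension $q$. Lemma 15 therefore gives an operator $\mathcal B_F$ with admissible outputs, such that $\mathcal B_Fv-\mathcal A_Fv$ vanishes to order $M_q$ on all strata of dimension $q$. Set $M_{q-1}=N+me$ and continue.

The structure consists of the components of all the $\mathcal B_F$, together with multiplication by $\prod_i\phi_i^2$. In Class I, every step preserves polynomial coefficients.

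*The representation.* Now proceed upwards through $q=0,\dots,D-1$. Suppose that $u$ is admissible and vanishes to order $M_{q-1}$ on the strata of dimension $q-1$. This is no restriction when $q=0$. By (F2), for each $F$ of dimension $q$ the vector

$$v_F=\eta(z/\delta)\,\lambda^{-e}J_F^Nu \tag{9}$$

is smooth. Since $\mathcal SJ_F^Nu=0$, we have $J_F^N\mathcal A_Fv_F=J_F^Nu$. Consequently $u-\sum_F\mathcal B_Fv_F$ is admissible and vanishes to order $M_q$ on all strata of dimension $q$. Replace $u$ by this function.

The final remainder vanishes to order two on every $H_i$, so it is divisible by $\prod_i\phi_i^2$. Each step enlarges supports by at most $\delta$. ∎

### B.5 Extension from Facets to Hyperplanes

**Lemma 17** *Let $P$ be a closed convex polytope, and suppose that each $H_i$ carrying a condition spans a facet of $P$. Let $u$ be smooth on $P\cap O$ and satisfy the conditions on those facets. Then $u$ has an admissible extension to $O$, supported within any prescribed distance of $\operatorname{supp}u$.*

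**Proof** Let $U$ be a smooth extension of $u$, supported within half the prescribed distance. Call a family $g_\delta$, defined on $O$ or on a stratum, *negligible* if the following holds. For every compact $X\subset P\cap O$ and every $C$, each derivative of $g_\delta$ tends to zero faster than any power of $\delta$, uniformly within distance $C\delta$ of $X$.

The residuals of $U$ vanish to infinite order on the facets. By Hoffman's bound, a point of $H_i$ within $C\delta$ of $P$ is within $C'\delta$ of $H_i\cap P$. So these residuals are negligible.

The function $\Pi_\delta U-U$ is computed from them by a fixed finite sequence of operations: sums, differential operators, restrictions to strata, extensions $g\mapsto\eta(z/\delta)g(y)$, and exact divisions by affine functions. For each operation, a derivative of the output at a point is bounded by a power of $1/\delta$ times finitely many derivatives of the input within distance $\delta$. For division, use Eq. (6) within $\delta$ of the zero set and the product rule elsewhere. Hence $\Pi_\delta U-U$ is negligible.

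Put $\delta_j=2^{-j}$ and $g_j=\Pi_{\delta_{j+1}}U-\Pi_{\delta_j}U$. These functions are admissible and negligible. Let $\chi_j$ equal one within $(D+1)\delta_j$ of $P$ and zero beyond $(D+2)\delta_j$, with each derivative bounded by a power of $1/\delta_j$.

The function $w_j=\Pi_{\delta_j}(\chi_jg_j)$ is admissible. It equals $g_j$ on $P$, because the residuals of $\chi_jg_j$ vanish within $(D+1)\delta_j$ of $P$. By the bounds above, each derivative of $w_j$ decays faster than any power of $\delta_j$, locally uniformly on $O$. Therefore

$$\Pi_{\delta_{j_0}}U+\sum_{j\ge j_0}w_j$$

is smooth and admissible. On $P$ it telescopes to $\lim_j\Pi_{\delta_j}U=u$. Taking $j_0$ large gives the support condition. ∎

## Appendix C. Proofs of Theoretical Results

### C.1 Proof of Proposition 5

**Proof** Let $b=e^{-x\xi_1-y\xi_2}\mathcal Be^{x\xi_1+y\xi_2}$, a polynomial of degree at most two in $\xi$. Put $L_1=\xi_1+\mu\xi_2$ and $L_2=\xi_2+\mu\xi_1$. The boundary conditions say that $(X_i+L_i)b=0$ on side $i$.

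Suppose that $b(0,0,\xi)$ has a non-zero homogeneous part $b_0$, of degree $p$. Let $b_j$ be the part of the Taylor series of $b$ of degree $j$ in $(x,y)$ and degree $p+j$ in $\xi$. Then

$$X_ib_{j+1}=-L_ib_j\qquad\text{on side }i.$$

For $j=0$ this gives $b_1=-(x\xi_1+y\xi_2)b_0$, since $\mu^2\ne1$. For $j=2$, since $b_3=0$, it gives $b_2=xy\,Q(\xi)$. For $j=1$ it now gives

$$Q=L_1\xi_2b_0=L_2\xi_1b_0.$$

Thus $Q\neq0$, so $\mathcal B$ has order two. Also $\mu(\xi_2^2-\xi_1^2)=0$, so $\mu=0$. ∎

### C.2 Proof of Theorem 6

**Proof** For a convex polytope, take $O=\mathbb R^D$. Lemmas 13 and 17 and Proposition 16 give a complete structure with polynomial coefficients. The polynomial-coefficient operators whose outputs satisfy the boundary conditions form a right ideal. Let $\mathcal B_1,\mathcal B_2$ be the two generators provided by Stafford's theorem. Each operator in our structure has the form $\mathcal B_1\mathcal A_1+\mathcal B_2\mathcal A_2$, so the pair is complete.

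In general, cover $\bar\Omega$ by finitely many compact sets $K_l$, each inside a chart ball $O_l$ to which Lemma 13 applies. Choose $\zeta_l\in C_c^\infty(O_l)$ equal to one near $K_l$. With $\mathcal B_j^l$ from Proposition 16, the operators $v\mapsto\mathcal B_j^l(\zeta_lv)$, extended by zero, form a smooth solution structure.

Given $u\in V^\infty$, Lemma 17 and Proposition 16 provide an element of the range that equals $u$ near $K_l$ and is supported arbitrarily close to $\operatorname{supp}u$. Subtract such elements for $l=1,2,\dots$ in turn, each time applying the statement to the current remainder. Choose the supports close enough that the remainder still vanishes near the sets already treated. The last remainder is zero. ∎

### C.3 Smoothing on Polyhedra

The next lemma adapts the partition of unity method (Melenk and Babuška, 1996) so that it preserves Neumann conditions. Let $\Omega$ be a polyhedron with all $a_i=0$. An *atom* is a function in $C_c^\infty(\mathbb R^D)$ that satisfies the condition of each facet meeting its support on the whole hyperplane of that facet.

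**Lemma 18** *Let $p\ge2$ be an integer, $s\ge p$ and $u\in V^s$. For small $h$ there are finite sums of atoms $u_h$ such that $u_h\to u$ in $H^p(\Omega)$ and*

$$\|u-u_h\|_{H^p(\Omega)}\le Ch^{s-p}\|u\|_{H^s},\qquad|\partial^\alpha u_h|\le Ch^{-D/2}(C/h)^{|\alpha|}(|\alpha|!)^2\|u\|_{H^s}.$$

*The $u_h$ are supported in a fixed ball. If $\Omega$ is a convex polytope, they are admissible on $\mathbb R^D$.*

**Proof** *Partition of unity.* Take $m$ hyperplanes, including those of the facets, that cut out all the convex pieces of the facets. There is $A\ge1$ such that, for small $t$, hyperplanes within distance $t$ of a point have a common point within $At$ of it.

Given $x\in\bar\Omega$, choose $t=h(9A)^{-i}$, with $1\le i\le m+1$, such that no hyperplane has distance from $x$ in $(t,9At]$. Let $x'$ be a common point as above, or $x'=x$ if there is no hyperplane within $t$. Put $r=4At\in[ch,h]$. Then $|x-x'|\le r/4$, and every hyperplane meeting $B(x',2r)$ contains $x'$. Inside this ball, $\Omega$ and its facets are cones with vertex $x'$.

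Apply this to a maximal $ch/4$-separated subset of $\bar\Omega$. We obtain balls $B(x_\nu,r_\nu)$ of bounded overlap whose concentric halves cover $\bar\Omega$. Put

$$\eta_\nu(x)=\eta\Big(\frac{x-x_\nu}{r_\nu}\Big),\qquad\chi_\nu=\eta_\nu\prod_{\nu'<\nu}(1-\eta_{\nu'}).$$

Then $\sum_\nu\chi_\nu=1$ on $\bar\Omega$. A radial function has zero normal derivative on every hyperplane through its centre. So each $\chi_\nu$ has zero normal derivative on all $m$ hyperplanes.

*Local approximation.* Up to translation and dilation, the sets $\omega_\nu=\Omega\cap B(x_\nu,r_\nu)$, with their facets, have finitely many shapes. Each is a truncated Lipschitz cone, and hence star-shaped with respect to a ball. Define

$$\|g\|_\nu^2=\sum_{j\le p}h^{2(j-p)}|g|_{H^j(\omega_\nu)}^2.$$

Let $\pi_\nu$ be the best approximation to $u$ in this norm among polynomials of degree at most $s$ that satisfy the conditions of the facets through $x_\nu$. We claim that

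$$\|u-\pi_\nu\|_\nu\le C\inf_{\deg\pi\le s}\|u-\pi\|_\nu. \tag{10}$$

Rescale to unit size, which preserves Dirichlet and Neumann conditions. By finite dimensionality, the distance of a polynomial $\pi$ from the constrained subspace is bounded by a constant times the $L^2$ norms of its residuals on the facets. These are also the residuals of $\pi-u$. The trace inequality now gives Eq. (10).

Set $u_h=\sum_\nu\chi_\nu\pi_\nu$. Each term is an atom, and

$$\|u-u_h\|_{H^p}^2\le C\sum_\nu\|u-\pi_\nu\|_\nu^2.$$

Polynomial approximation gives the stated rate. When $s=p$, it bounds the sum by

$$C\sum_\nu\sum_{|\alpha|=p}\inf_{b\in\mathbb R}\|\partial^\alpha u-b\|_{L^2(\omega_\nu)}^2,$$

which tends to zero. The derivative bounds follow from $\|\pi_\nu\|_{L^2(\omega_\nu)}\le C\|u\|_{H^p}$, equivalence of norms on polynomials, and the bounds on $\eta$.

Finally, $x_\nu\in\bar\Omega$. In a convex polytope, $x_\nu$ therefore lies on a facet whenever it lies on that facet's hyperplane. Hence every term is admissible. ∎

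The same partition proves the assertion about Class I after Definition 8. Choose vectors $b_\nu$ with $\boldsymbol n_i\cdot b_\nu=-a_i$ for the Robin facets through $x_\nu$, and take $\psi=\sum_\nu\chi_\nu\,b_\nu\cdot x$.

### C.4 Proofs of Theorems 9 and 10

**Proof of Theorem 9** Multiplication by $e^\psi$ reduces the problem to $a_i=0$. By Section 3.1, it suffices to construct a structure with dense range. The statement about complete structures then follows, because their range is all of $V^\infty$.

In Class I, put $O=O'=\mathbb R^D$. Otherwise, take finitely many chart balls $O$ as in Lemma 13 whose concentric halves $O'$ cover $\bar\Omega$. For each $O$ and each set $I$ of facets meeting it, let $O_I$ be $O'$ with all other facets removed. Choose a smooth $\zeta_I$ that is positive on $O_I$ and vanishes to infinite order elsewhere.

Let $\mathcal B_j^I$ be the operators of Proposition 16 for the conditions in $I$. The functions $\mathcal B_j^I(\zeta_Iv)$ satisfy those conditions and vanish to infinite order on the other facets. Taken together, these operators form a smooth solution structure.

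Let $\mathcal U_I$ be the set of functions that are admissible for $I$ and compactly supported in $O_I$. Their trial functions can be taken compactly supported in $O_I$, and can then be divided by $\zeta_I$. So the range of the structure contains every $\mathcal U_I$. In Class I it therefore contains every atom, and Lemma 18 gives density in $V^p$.

Suppose now that $I$ contains no Dirichlet facet. Then $\mathcal U_I$ is an algebra. The constant function is admissible, so $1=\sum_j\mathcal B_j^Iv_j$ for some $v_j$. Cutting off these $v_j$ gives elements of $\mathcal U_I$ that equal one near any given point of $O_I$ and have arbitrarily small support. By the Stone–Weierstrass theorem, $\mathcal U_I$ is dense in $C_0(O_I)$.

These sets $O_I$ cover the complement in $\bar\Omega$ of the Dirichlet facets. Continuous functions compactly supported in that complement are dense in $\mathcal C_{bc}$, and a continuous partition of unity finishes the proof. ∎

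**Proof of Theorem 10** Theorem 9 shows that statement 1 implies statement 2, which clearly implies statement 3.

Suppose that an edge is twisted. By Eq. (8), it contains a closed arc that meets no third facet and on which $\kappa\ne0$. If $u\in C^2(\bar\Omega)$ satisfies the conditions, then $T_1u$, $T_2u$, $T_2T_1u$ and $T_1T_2u$ vanish on this arc. By Eq. (7),

$$\kappa\,\partial_tu+\kappa_0u=0$$

there. The restrictions of all such $u$ to the arc lie in a one-dimensional space, so statement 3 fails. ∎

### C.5 Proof of Theorem 11

**Proof** To lighten notation take $\sigma=1$, which affects only constants. Put

$$h=\big[(\log n)^{3D+1}/n\big]^{1/(2\beta+D)}.$$

Let $p_0$ bound the orders of the operators $\mathcal Le^\psi\mathcal B_j$, and write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. All bounds below are uniform on bounded subsets of $V^{2+\beta}$.

*Step 1: stability.* We use a classical identity (Grisvard, 1985). For smooth $w$, the divergence theorem gives

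$$\int_\Omega\big(|\Delta w|^2-|\nabla^2w|^2\big)=\sum_i\int_{\Gamma_i}\big(\partial_{\boldsymbol n}w\,\Delta_\Gamma w-\nabla_\Gamma w\cdot\nabla_\Gamma\partial_{\boldsymbol n}w\big).$$

The boundary integrand vanishes under either a Dirichlet or a Neumann condition. By Lemma 18, $\|\nabla^2w\|_{L^2}=\|\Delta w\|_{L^2}$ for all $H^2$ functions satisfying such conditions. Substituting $u=e^\psi w$ gives $\|u\|_{H^2}\le C(\|\mathcal Lu\|_{L^2}+\|u\|_{H^1})$. Since $H^2$ embeds compactly in $H^1$ and $\mathcal L$ is injective,

$$\|u\|_{H^2}\le C\|\mathcal Lu\|_{L^2},\qquad u\in V^2. \tag{11}$$

*Step 2: approximation.* Apply Lemma 18 to $e^{-\psi}u_0$ with $p=2$. Represent the result as $u_h=\mathcal B_1v_1+\mathcal B_2v_2$, using Eq. (9) with $\delta=1$ and then passing to the two generators.

The $v_j$ arise from $u_h$ by a fixed number of sums, differentiations, multiplications by polynomials, restrictions, extensions by $\eta(z)$, and divisions as in Eq. (6). Each operation preserves the form of the derivative bound in Lemma 18, at the cost of a fixed power of $1/h$. So the $v_j$ are supported in a fixed ball, and

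$$|\partial^\alpha v_j|\le Ch^{-K_1}(C/h)^{|\alpha|}(|\alpha|!)^2,$$

where $K_1$ depends only on the structure. Optimising over $|\alpha|$ bounds their Fourier transforms by $Ch^{-K_1}\exp(-c\sqrt{h|\xi|})$.

Let $\ell_*$ be the largest power of two below $h/(A\log n)^2$. It lies in the permitted range for large $n$. Let $v_j^*$ be the part of $v_j$ with frequencies $|\xi|\le1/\ell_*$. For a large enough constant $A$, we have $\|v_j-v_j^*\|_{C^{p_0}}\le1/n$.

The spectral density of $k$ is $C\tau^2\ell^De^{-\ell^2|\xi|^2/2}$. As in van der Vaart and van Zanten (2009), it determines the norm, and for $\ell=\ell_*$ we obtain

$$\|v_j^*\|_{\mathcal H_k}^2\le C\tau^{-2}\ell_*^{-D}h^{-2K_1}.$$

Take $K_0=1/2+K_1/D$, and let $\tau_*$ be the largest permitted amplitude. Then $w_*=e^\psi\sum_j\mathcal B_jv_j^*$ satisfies

$$\|w_*-u_0\|_{H^2}\le Ch^\beta,\qquad\|w_*\|_{\mathcal H_{\tilde k}}\le C\quad\text{at }(\tau_*,\ell_*). \tag{12}$$

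*Step 3: the determinant.* Let $\mathbf K$ be the prior covariance matrix of $(\mathcal L\tilde u(x_i))_i$. Every $v$ in the unit ball of $\mathcal H_k$ satisfies

$$|\partial^\alpha v|\le\tau\ell^{-|\alpha|}\sqrt{2^{|\alpha|}|\alpha|!}. \tag{13}$$

Cover $\Omega$ by $O(\ell^{-D})$ cubes of side $\ell$. On each, replace $v$ by its Taylor polynomial of degree $q=\lceil\log n\rceil$. The error in derivatives of order at most $p_0$ is bounded by $\tau\ell^{-p_0}C^q/\sqrt{q!}$, which is at most $1/n$ for large $n$.

The map $(v_1,v_2)\mapsto(\mathcal L\tilde u(x_i))_i$ is thus within $Cn^{-1/2}$, in operator norm, of a map of rank $O(\ell^{-D}\log^Dn)$. All but that many eigenvalues of $\mathbf K$ are at most $C/n$, and the others are at most $n^C$. At $(\tau_*,\ell_*)$ this gives

$$\log\det(I+\mathbf K)\le C\ell_*^{-D}(\log n)^{D+1}\le Cnh^{2\beta}. \tag{14}$$

*Step 4: the marginal likelihood.* Condition on the design and put $f=(\mathcal Lu_0(x_i))_i$. For each permitted pair $(\tau,\ell)$, define

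$$S=\mathbf K(I+\mathbf K)^{-1},\qquad b=f^\top(I-S)f,\qquad d=\operatorname{tr}S^2.$$

Maximising the marginal likelihood is the same as minimising

$$Q=b+2f^\top(I-S)\epsilon-\epsilon^\top S\epsilon+\log\det(I+\mathbf K).$$

Let $t=\log n$. There are $O(\log^2n)$ permitted pairs. With probability tending to one, all of them satisfy

$$|f^\top(I-S)\epsilon|\le\sqrt{2tb},\qquad\epsilon^\top S\epsilon\le\operatorname{tr}S+2\sqrt{td}+2t,\qquad|S\epsilon|^2\le2d+3t.$$

Also $\log\det(I+\mathbf K)=-\log\det(I-S)\ge\operatorname{tr}S+d/2$. Therefore

$$\frac b2+\frac d4-10t\le Q\le2b+2t+\log\det(I+\mathbf K). \tag{15}$$

We have $b=\min_w\{n\|\mathcal L(w-u_0)\|_n^2+\|w\|_{\mathcal H_{\tilde k}}^2\}$. By Eqs. (12) and (14) and Markov's inequality, the right side of Eq. (15) is $O_P(nh^{2\beta})$ at $(\tau_*,\ell_*)$. Hence $b+d=O_P(nh^{2\beta})$ at the selected pair.

The vector $(\mathcal L\hat u_n(x_i))_i$ equals $Sy$, and $|Sy-f|^2\le2b+2|S\epsilon|^2$. It follows that $g=\mathcal L(\hat u_n-w_*)$ satisfies $\|g\|_n=O_P(h^\beta)$.

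*Step 5: from the design to the domain.* Choose $\gamma<\gamma'<1/D$ and put $\delta=n^{-\gamma'}$. Take disjoint balls of radius $\delta/2$ around a maximal $\delta$-separated subset of $\Omega$. By Chernoff's bound, with probability tending to one, each ball contains at least $\lceil cn\delta^D\rceil$ design points. We can then form that many disjoint subsets of the design, each with fill distance at most $2\delta$. Averaging Eq. (5) over them gives

$$\|g\|_{L^2}\le C\|g\|_n+C\delta^p\|g\|_{C^p}.$$

The posterior mean has norm at most $|y|=O_P(\sqrt n)$ in the selected space $\mathcal H_{\tilde k}$. By Eqs. (12) and (13),

$$\|g\|_{C^p}=O_P\big(n^{1/2+K+\gamma(p+p_0)}\big).$$

Since $\gamma'>\gamma$, a large fixed $p$ makes $\delta^p\|g\|_{C^p}=O_P(1/n)$. Thus $\|g\|_{L^2}=O_P(h^\beta)$, and Eqs. (11) and (12) give the upper bound.

*Step 6: the lower bound.* This argument is standard (Tsybakov, 2009, Chapter 2; for elliptic PDEs, see Lu et al., 2022). Put $\varepsilon=n^{-1/(2\beta+D)}$. Consider sums of disjoint bumps of width $\varepsilon$ and height $c_0\varepsilon^{2+\beta}$, compactly supported in $\Omega$. For small $c_0$ they lie in the unit ball of $V^{2+\beta}$.

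The Varshamov–Gilbert bound gives $\exp(c\varepsilon^{-D})$ such sums, separated by $cc_0\varepsilon^\beta$ in $H^2$. Their pairwise Kullback–Leibler divergences are at most $Cc_0^2n\varepsilon^{2\beta}=Cc_0^2\varepsilon^{-D}$. Fano's inequality proves the claim when $c_0$ is small. ∎
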